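# On the direction of the noise in multi-dimensional annealing problems

Claude

*Autonomous unpublished manuscript*

## 1. *Introduction*

In [6], Chan extended a theorem of Chan and Williams [7] to $n$-dimensional diffusions whose cooling schedule is a $d\times n$ matrix. He showed that pathwise convergence to the bottom of a well is decided by the norm of this matrix alone, and he conjectured that the critical constant for tunnelling out of the well is its depth.

His hypotheses make the norm decrease, but they leave the matrix free to turn, and they allow $d<n$. We ask what the turning does to tunnelling. For gradient drifts and non-degenerate wells we determine exactly which critical schedules satisfy the conjecture; some of them use a single Brownian motion. When the matrix turns by Brownian rotation we also find the next term in the escape exponent. It is proportional to the *length* of the path from the bottom of the well to the pass.

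Let $n\ge2$, let $W$ be a $d$-dimensional Brownian motion, and consider

$$dY_t=-\nabla U(Y_t)\,dt+\sigma^T(t)\,dW_t. \tag{1·1}$$

Here $U$ is smooth with Lipschitz gradient, $\sigma(t)$ is a measurable $d\times n$ matrix function, and the operator norm $e(t):=\|\sigma(t)\|$ is positive and non-increasing. We call

$$A(t):=e(t)^{-2}\sigma^T(t)\sigma(t),\qquad 0\le A(t)\le I,$$

the *direction field* of the schedule. A *well of depth $H$* will always mean a potential $U$ and a set $D$ with the following properties:

(i) $0$ is a non-degenerate local minimum with $U(0)=0$, and the component $\Omega$ of $\{U<H\}$ containing $0$ is bounded and contains no other critical point;

(ii) $\partial\Omega$ contains at least one critical point, and each such point is a *pass*: it is non-degenerate, of index one, and exactly one of its two lines of steepest descent runs into $\Omega$;

(iii) $D$ is a bounded open set containing $\bar\Omega$, and $\bar D$ contains no further critical points.

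Let $L$ be the arc length of the shortest line of steepest descent from a pass to $0$. Let $\tau$ be the exit time from $D$, and let $P_{s,x}$ denote the law of the process started from $x$ at time $s$. We say that $Y$ *tunnels* if $P_{s,x}(\tau<\infty)=1$ for all $s$ and $x$. We say that the well *traps* $Y$ if $P_{s,0}(\tau<\infty)\to0$ as $s\to\infty$.

For a measurable $\nu:[0,T]\to S^{n-1}$ and $\delta>0$, put

$$G(\nu,\delta):=\Big\{s\ge1:\int_0^T\nu(t)\cdot(I-A(s+t))\nu(t)\,dt<\delta\Big\}.$$

These are the times from which the noise is nearly at full strength along the moving direction $\nu$. We call $A$ *rich* if

$$\int_{G(\nu,\delta)}s^{-\alpha}\,ds=\infty\quad\text{for all }T,\ \nu,\ \delta\text{ and all }\alpha<1. \tag{1·2}$$

**THEOREM 1.** *Let $\sigma$ be deterministic, with $e(t)^2\log t\to k^2\in(0,\infty)$. Then $Y$ tunnels out of every well with $2H<k^2$ if and only if $A$ is rich. If $A$ is not rich, some well with $2H<k^2$ traps $Y$. Every well with $2H>k^2$ traps $Y$, whatever $A$ may be.*

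The factor $2$ is the normalization already noted in [6]. A periodic field is rich only if $A=I$ almost everywhere, as one sees by letting $\nu$ rest on each basis vector for a full period. So cycling through the coordinates does not suffice.

On the other hand, fix a $d\times n$ matrix $\sigma_0$ of norm $1$ and a constant $\kappa>0$. Let $R$ be a Brownian motion on $SO(n)$, independent of $W$, normalized so that each column has generator $\frac12\kappa^2\Delta_{S^{n-1}}$. We call

$$\sigma(t)=e(t)\,\sigma_0R_t^T \tag{1·3}$$

a *tumbling schedule*. For almost every path of $R$ its direction field is rich (see §3). Taking $d=1$, we obtain deterministic schedules with one driving Brownian motion which satisfy Chan's conjecture for all wells at once.

The missing noise has a price at the next order. Put

$$m:=\operatorname{tr}\sqrt{I-\sigma_0^T\sigma_0},$$

so that $m=n-d$ if the rows of $\sigma_0$ are orthonormal. In the next theorem probabilities refer to $W$ and $R$ together, and the initial value of $R$ is arbitrary.

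**THEOREM 2.** *Fix a well, and let the schedule be* (1·3).

(a) *If $e(t)\equiv\varepsilon$, then as $\varepsilon\to0$*

$$\log E_{0,0}\,\tau=\frac{2H}{\varepsilon^2}+\frac{\kappa mL}{\varepsilon}+o\Big(\frac1\varepsilon\Big). \tag{1·4}$$

(b) *Let $e(t)\downarrow0$, and put*

$$\mathrm J(b):=\int_0^\infty\exp\{-2He(t)^{-2}-b\,e(t)^{-1}\}\,dt.$$

*If $\mathrm J(b)=\infty$ for some $b>\kappa mL$, then $Y$ tunnels. If $\mathrm J(b)<\infty$ for some $b<\kappa mL$, then the well traps $Y$.*

For example, suppose that $2He(t)^{-2}=\log t-\beta\sqrt{\log t}$ for large $t$. Then $Y$ tunnels if $\beta>\kappa mL/\sqrt{2H}$, and is trapped if $\beta<\kappa mL/\sqrt{2H}$. When $m>0$, such schedules can separate two wells which have the same depth and the same Hessians at their critical points.

Here is an informal explanation of (1·4). To climb a gradient line the process needs a push of size $a=2|\nabla U|/\varepsilon$, in units of the noise. Any misalignment of the noise is penalized by $a^2$ times a quadratic form. By the formula $E\exp\{-\frac12a^2\int_0^TB_t^2\,dt\}=(\cosh aT)^{-1/2}$ of Cameron and Martin [5], the cost of keeping a Brownian direction aligned is only linear in $a$. The time integral of $|\nabla U|$ along a gradient line is its length.

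The criterion of [7] for pathwise convergence has been improved by Appleby, Gleeson and Rodkina [2]. For isotropic noise, the part played by the depth is well understood from Freidlin and Wentzell [10], Hajek [11] and Chiang *et al.* [8]. In that case the correction to $2H/\varepsilon^2$ in (1·4) is bounded, by the Eyring–Kramers formula [3]. Wang and Zhu [12] give an integral test for crossings at critical isotropic cooling, allowing singular wells; there the corrections to the rate are powers and logarithms.

For time-dependent coefficients, Aleksian and Villeneuve [1] obtain the leading exponent when the coefficients stay uniformly close to fixed non-degenerate ones. Budhiraja, Dupuis and Ganguly [4] treat large deviations in an environment which becomes fast as the noise vanishes. Our schedules are of neither kind. The closest idea we know is in Woillez *et al.* [13], who use path integrals to study a particle whose *drift* has a diffusing direction. They observe that aligning this direction is free to leading order, and the width of the barrier enters their leading exponent through the work done by the drift. In (1·4) the length enters through the probability of alignment, which is negligible at the order they consider.

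## 2. *The basic machinery: following a route*

Constants $c,C$ may depend on the well, $\sigma_0$ and $\kappa$, and may change from line to line. We often work with the equation

$$dY_t=-\nabla U(Y_t)\,dt+\varepsilon\,dN_t, \tag{2·1}$$

where $N$ is a continuous Gaussian martingale with covariance $\int_0^tA$, for an arbitrary deterministic field $0\le A\le I$. After time $s$, equation (1·1) has this form for any $\varepsilon\ge e(s)$, with the field

$$A_{s,\varepsilon}(t):=\varepsilon^{-2}e(s+t)^2A(s+t).$$

Fix a pass $z$, whose line of descent to $0$ has length $L_z$. Let $\gamma(r)$, $0<r\le r^*$, be the unit speed curve which climbs this line to $z=\gamma(L_z)$ and then follows the other line of descent to a point $\gamma(r^*)\notin\bar D$. Such a point exists by (iii). Put $v:=(U\circ\gamma)'$, so that $\nabla U(\gamma)=v\gamma'$. Then

$$|v'|\le C,\qquad |v|\ge c\min(r,|r-L_z|),\qquad|\gamma''|\le C/r .$$

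Indeed, $\gamma$ is smooth through $z$ by the stable manifold theorem. Near $0$ we have $\gamma'=\nabla U/|\nabla U|$, and the gradient line from $x$ to $0$ has length at most $C|x|$.

Let $\rho>0$ be small and put $\Lambda:=\log(1/\rho)$. Solve $\dot r=|v(r)|+\rho$ until the time $T$ at which $r=r^*$. For the *route from $z$* we start at $r=L_z$. For the *route from $0$* we choose $z$ with $L_z=L$ and start at $r=\rho$. In either case put

$$\phi(t):=\gamma(r(t)),\qquad \nu(t):=\gamma'(r(t)),\qquad p:=\dot\phi+\nabla U(\phi)=(2v^++\rho)\nu .$$

The bounds above give

$$T\le C\Lambda,\quad|\dot\nu|\le C,\quad\rho\le|p|\le C,\quad\Big|\frac{d|p|}{dt}\Big|\le C|p|,\quad\int_0^T|p|\,dt\le2L+\rho T. \tag{2·2}$$

**PROPOSITION 1.** *Given $C_*$, there are $c,C>0$ such that the following holds whenever $\rho\le c$ and $\varepsilon^2\Lambda\le c\rho^2$. Let $Y$ solve* (2·1) *and start within $C_*\rho$ of a critical point in $D$. Suppose that the route from that point satisfies*

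$$\int_0^T\nu\cdot(I-A)\nu\,dt\le1,\qquad\sup_{t\le T}\Big|\int_0^t(I-A)p\,\Big|\le\rho. \tag{2·3}$$

*Then, with $\mathcal E:=\int_0^Tp\cdot(I-A)p\,dt$,*

$$P(\tau\le T)\ge\tfrac12\exp\big\{-\varepsilon^{-2}\big(2H+\tfrac12\mathcal E+C\rho\sqrt{\Lambda\mathcal E}+C\rho^2\Lambda\big)\big\}.$$

*Proof.* Choose $K$ so that $D^2U(z)+\frac12K\gamma'(L_z)\gamma'(L_z)^T$ is positive definite. Put $y:=Y-\phi$ and $u:=p-Ky$, with $u$ switched off if $|y|$ reaches $1$. By Girsanov's theorem there is a measure $\tilde P$ under which

$$dY=(-\nabla U(Y)+Au)\,dt+\varepsilon\,d\tilde N,$$

where $\tilde N$ has the original law of $N$. While $|y|<1$,

$$dy=-(\mathcal H+KA)y\,dt-(I-A)p\,dt+\varepsilon\,d\tilde N,\qquad\mathcal H:=\int_0^1D^2U(\phi+\lambda y)\,d\lambda .$$

If $\nu\cdot(I-A)\nu\le\delta$, then for every vector $\xi$

$$\xi\cdot A\xi\ge(\nu\cdot A\xi)^2\ge\tfrac12(\nu\cdot\xi)^2-\delta|\xi|^2 .$$

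Hence there are constants $\delta,\mu>0$ such that $\mathcal H+KA\ge\mu I$ whenever $|y|\le\delta$, $\nu\cdot(I-A)\nu\le\delta$, and $r(t)$ is within $\delta$ of $0$ or $L_z$. By (2·3), the last two conditions fail only on a set $\mathcal T$ of times of measure at most $C$.

By Doob's inequality, $\sup_{t\le T}\varepsilon|\tilde N_t|\le\rho$ with $\tilde P$-probability at least $3/4$. On this event $\hat y:=y+\int_0^t(I-A)p-\varepsilon\tilde N$ is within $2\rho$ of $y$. As long as $|y|\le\delta$ it satisfies

$$\frac{d|\hat y|}{dt}\le(-\mu+C1_{\mathcal T})|\hat y|+C\rho .$$

Thus $|y|\le C\rho$ throughout $[0,T]$, and in particular $Y_T\notin D$.

It remains to bound the density. Let $t_1$ be the time at which $\phi=z$, and put $\pi_t:=2\nabla U(Y_t)1_{\{t<t_1\}}$. We have

$$\varepsilon^2\log\frac{d\tilde P}{dP}=\varepsilon\int_0^Tu\cdot d\tilde N+\frac12\int_0^Tu\cdot Au\,dt.$$

By Itô's formula for $2U(Y)$ on $[0,t_1]$, this equals

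$$2U(Y_{t_1})-2U(Y_0)+\frac12\int_0^T\big\{\pi\cdot(I-A)\pi+(u-\pi)\cdot A(u-\pi)\big\}\,dt+\varepsilon\int_0^T(u-\pi)\cdot d\tilde N+O(\varepsilon^2T).$$

While $|y|\le C\rho$, both $u$ and $\pi$ are within $C\rho$ of $p$. On the event above, therefore, the first two terms contribute at most $2H+C\rho^2$. The time integral contributes at most $\frac12(\sqrt{\mathcal E}+C\rho\sqrt\Lambda)^2+C\rho^2\Lambda$. The stochastic term, stopped when $|y|$ exceeds $C\rho$, has variance at most $C\varepsilon^2\rho^2\Lambda$, so it is at most $\rho^2\Lambda$ with $\tilde P$-probability at least $3/4$. The result follows on intersecting the two events. ∎

## 3. *Proof of the 'if' part of Theorem 1*

Let $A$ be rich and $2H<k^2$. Choose $\alpha<1$ with $2H<\alpha k^2$, and fix $\rho$ so small that $2H+C\rho^2\Lambda<\alpha k^2$ in Proposition 1, with $C_*=1$.

There is one route from each critical point in $D$. Place their direction functions $\nu$ end to end to form a *block*. Then repeat the block $n_0$ times, to form a function $\nu_*$ on an interval $[0,T_*]$.

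Let $D'\supset\bar D$ be a bounded open set whose closure contains no further critical points. Along a trajectory of $\dot x=-\nabla U(x)$ which stays in $D'$ up to time $T_*$, we have $\int|\nabla U|^2dt\le C$. The integral over some block is then at most $C/n_0$. If $n_0$ is large, the trajectory stays within $\rho/2$ of one critical point throughout that block. Fix such an $n_0$.

Now start $Y$ from any $x\in D$ at a large time $s\in G(\nu_*,\delta)$. With probability tending to $1$ as $s\to\infty$, uniformly in $x$, it stays close to the gradient trajectory from $x$ for a time $T_*$. So with probability at least $1/2$ it either leaves $D$, or is within $\rho$ of a critical point at a time (determined by $x$) when $\nu_*$ begins the route from that point.

In the second case we apply Proposition 1 with $\varepsilon=e(s)$. Since $e(s+t)/e(s)\to1$ uniformly for $t\le T_*$,

$$\int_0^{T_*}\nu_*\cdot(I-A_{s,\varepsilon})\nu_*\,dt<2\delta$$

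for large $s$. If $\delta$ is small enough, (2·3) follows by the Cauchy–Schwarz inequality, and $\mathcal E\le C\delta$ is as small as we please. Hence

$$\inf_{x\in D}P_{s,x}(\tau\le s+T_*)\ge s^{-\alpha}\quad\text{for all large }s\in G(\nu_*,\delta).$$

By (1·2) we can choose times $s_i\in G(\nu_*,\delta)$, spaced at least $T_*$ apart, with $\sum s_i^{-\alpha}=\infty$. The Markov property gives $\tau<\infty$ almost surely. ∎

We also check that tumbling schedules are almost surely rich. Choose a unit vector $\xi$ with $|\sigma_0\xi|=1$. Any smooth $\nu$ can be written as $Z(t)\xi$ for a smooth path $Z$ in $SO(n)$. The stationary version of $R$ is ergodic, and stays uniformly close to $Z$ on $[0,T]$ with positive probability. Hence $G(\nu,\delta)$ almost surely has positive density. This remains true for any initial value, because $R_1$ has a density. Finally, it is enough to check (1·2) for integer $T$, rational $\delta$, and a countable $L^1$-dense family of smooth $\nu$.

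## 4. *Proof of the 'only if' part of Theorem 1*

We prove the last assertion of the theorem along the way. For a field $0\le A\le I$ and a path $\phi$, put

$$\mathcal S_A(\phi):=\inf\Big\{\tfrac12\int|w|^2dt:\ \dot\phi=-\nabla U(\phi)+A^{1/2}w\Big\}.$$

If $\pi:=2\nabla U(\phi)$, then for any such $w$

$$\tfrac12\int_0^t|w|^2=2U(\phi_t)-2U(\phi_0)+\tfrac12\int_0^t\big\{\pi\cdot(I-A)\pi+|w-A^{1/2}\pi|^2\big\}. \tag{4·1}$$

We call the last term the *excess*. Since $\dot\phi-\nabla U(\phi)=A^{1/2}(w-A^{1/2}\pi)-(I-A)\pi$, the integral $\int|\dot\phi-\nabla U(\phi)|^2$ is at most four times the excess.

**LEMMA 1.** *On a fixed time interval, let $\mathcal A$ be a weak\* closed set of fields and $\mathcal F$ a closed set of paths. For* (2·1), *with $x$ ranging over a compact set,*

$$\limsup_{\varepsilon\to0}\ \varepsilon^2\log\sup_{A\in\mathcal A,\,x}P_x(Y\in\mathcal F)\le-\inf\{\mathcal S_A(\phi):A\in\mathcal A,\ \phi\in\mathcal F\}.$$

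*Proof.* By compactness it suffices to consider sequences $\varepsilon_i\to0$, $x_i\to x$ and $A_i\to A$. The processes $\varepsilon_iN$ are exponentially tight, since $A_i\le I$. Their scaled log-Laplace functionals are linear in $A_i$, and so converge to the one belonging to $A$. Under these two conditions the large deviation upper bound holds for closed sets, with the Legendre transform of the limit as rate function ([9], Theorem 4.5.3 and Lemma 1.2.18). This transform is the Cameron–Martin energy for $A$. Finally, $Y$ is a continuous function of $(x,\varepsilon N)$. ∎

For small $r$, let $\Sigma_r$ be the union of $\partial D$ and the closed balls of radius $r$ about the passes. Let $\zeta$ be its hitting time, and for an integer $T_1$ put

$$\Pi(t):=\sup_{|x|\le r}P_{t,x}(\zeta\le t+T_1).$$

We claim that, if $T_1$ is large enough (depending on $r$), then for all large $s$

$$P_{s,0}(\tau<\infty)\le\sum_{j\ge0}\big\{\Pi(s+j)+(s+j)^{-2}\big\}. \tag{4·2}$$

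On $\{\zeta<\infty\}$, consider the last time $s+j\le\zeta$ at which $|Y|\le r$. Either $\zeta\le s+j+T_1$, or on $[s+j+1,s+j+T_1]$ the process stays in $\bar D$ and is at distance at least $r$ from all critical points at each time $s+i$. A path of the second kind has

$$\mathcal S_A(\phi)\ge\tfrac12\int\big(|\dot\phi|^2+|\nabla U(\phi)|^2\big)\,dt-C\ge c_r(T_1-1)-C .$$

This exceeds $3k^2$ for large $T_1$, and Lemma 1 gives (4·2).

A path from $\{|x|\le r\}$ to $\Sigma_r$ reaches the level $H-Cr^2$. By (4·1) and Lemma 1, with $C$ enlarged,

$$\Pi(t)\le t^{-(2H-Cr^2)/k^2+o(1)}. \tag{4·3}$$

If $2H>k^2$, this and (4·2) show that the well traps $Y$.

Suppose from now on that $A$ is not rich. By approximation in $L^1$, there are a smooth $\nu$ on some $[0,T]$, a $\delta>0$ and an $\alpha\in(0,1)$ with

$$\int_{G(\nu,3\delta)}s^{-\alpha}ds<\infty. \tag{4·4}$$

We build a well whose way out calls for the directions $\nu$.

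**LEMMA 2.** *There is a well with a single pass $z$ such that the solution of $\dot\phi=\nabla U(\phi)$ running from $0$ to $z$, with a suitable origin of time, has direction $\nu_1:=\dot\phi/|\dot\phi|$ within $\delta/2T$ of $\nu$ on $[0,T]$.*

*Proof.* Write $y=(y_1,y')$ and put $U_0(y):=V(y_1)+|y'|^2$. Here $V(y_1)=y_1^2/2$ for $y_1\le1$, $V''$ is bounded, and the only other critical point of $V$ is a non-degenerate maximum at $2$. Let $\mathbf e_1$ be the first basis vector. Choose a smooth $Z:\mathbb R\to SO(n)$ which equals $I$ on $[0,\infty)$, is constant on $(-\infty,-T-2]$, and satisfies $Z(t-T-1)\mathbf e_1=\nu(t)$ on $[0,T]$. For large $K$ put

$$\Psi(x):=Z(K^{-1}\log|x|)^Tx,\qquad U:=K\,U_0\circ\Psi .$$

The map $\Psi$ is a diffeomorphism which preserves $|x|$ and is the identity for $|x|\ge1$. Also $D\Psi=Z^T+O(1/K)$. So $U$ has a well with the single pass $z=2\mathbf e_1$.

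The descent $x(t)$ from $z$ follows the axis until it reaches $\mathbf e_1$, say at time $0$. After that, $y=\Psi(x)$ satisfies

$$\dot y=-K\,D\Psi\,D\Psi^T\,\nabla U_0(y)=-K(y_1,2y')+O(|y|).$$

The ratio $\omega:=|y'|/y_1$ obeys $\dot\omega\le-K\omega+C$ while $\omega\le1$, so $\omega=O(1/K)$ for all $t\ge0$. It follows that $K^{-1}\log|x(t)|=-t+O(1/K)$ for $0\le t\le T+1$. The direction of $\nabla U(x(t))=K\,D\Psi^T\nabla U_0(y)$ is then $Z(-t)\mathbf e_1+O(1/K)$. Take $\phi(t)=x(T+1-t)$. ∎

Fix this well, with any admissible $D$. Call a field on $[0,T_1]$ *poor* if

$$\int_0^T\nu_1(t)\cdot(I-A(u+t))\nu_1(t)\,dt\ge\delta\quad\text{for all }u\in[0,T_1-T].$$

The poor fields form a weak\* closed set.

**LEMMA 3.** *There is $r_0>0$, independent of $T_1$, such that $\mathcal S_A(\phi)\ge2H+r_0$ whenever $A$ is poor, $|\phi_0|\le r_0$ and $\phi$ meets $\Sigma_{r_0}$.*

*Proof.* Otherwise there are $r_i\to0$, poor fields $A_i$, and paths $\phi_i$ from $\{|x|\le r_i\}$ to $\Sigma_{r_i}$ with action less than $2H+r_i$. Let $t_i$ be the first time at which $\phi_i$ meets $\partial\Omega$ or the closed ball of radius $r_i$ about $z$. By (4·1), the excess on $[0,t_i]$ and the action after $t_i$ both tend to $0$.

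We have $\phi_i(t_i)\to z$. For if a subsequence converged to a regular point of $\partial\Omega$, the paths would then follow the gradient flow a definite distance down into $\Omega$. By (4·1) they could not climb back to $\Sigma_{r_i}$.

Choose $u_i<t_i$ with $U(\phi_i(u_i))=H/2$. Along a subsequence, $\phi_i(u_i+\cdot)$ converges locally uniformly to a solution of $\dot\phi=\nabla U(\phi)$ in $\bar\Omega$. This solution cannot reach a critical point in finite time, so $u_i\to\infty$ and $t_i-u_i\to\infty$. It is therefore defined for all time, and must be the solution running from $0$ to $z$.

So, for suitable $u_i'$, the paths $\phi_i(u_i'+\cdot)$ converge uniformly on $[0,T]$ to the segment in Lemma 2. On that segment $|\nabla U|\ge c$. Since the excess tends to $0$,

$$\int_0^T\nu_1(t)\cdot(I-A_i(u_i'+t))\nu_1(t)\,dt\to0,$$

which contradicts the poorness of $A_i$. ∎

Replacing $U$ by $\lambda^2U(\cdot/\lambda)$ and $D$ by $\lambda D$ is equivalent to replacing $k$ by $k/\lambda$. We may therefore assume that

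$$2H<k^2<\min(2H+r_0,\ 2H/\alpha).$$

Choose $r\le r_0$ so small that (4·3) gives $\Pi(t)\le t^{-\alpha}$ for large $t$, and then choose $T_1$ for (4·2).

If $[t,t+T_1]$ misses $G(\nu,2\delta)$, then $A_{t,e(t)}$ is poor, because $A_{t,e(t)}\le A(t+\cdot)$. For such $t$, if large, Lemmas 1 and 3 give $\Pi(t)\le t^{-\alpha'}$ with a fixed $\alpha'>1$.

Since $\nu$ is smooth, the integral defining $G$ is a Lipschitz function of the starting time. So each point of $G(\nu,2\delta)$ begins an interval of fixed length contained in $G(\nu,3\delta)$. The remaining terms $\Pi(s+j)$ in (4·2) therefore sum to at most $C\int_{G(\nu,3\delta)\cap[s,\infty)}t^{-\alpha}dt$. By (4·4), the right side of (4·2) tends to $0$, and the well traps $Y$. ∎

## 5. *Proof of Theorem 2: tunnelling*

For the schedule (1·3) we have $A=I-Q^2$, where

$$Q_t:=R_t(I-\sigma_0^T\sigma_0)^{1/2}R_t^T,\qquad0\le Q\le I,\qquad\operatorname{tr}Q=m .$$

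The matrix $Q$ is singular, and $Q^2\ge\mu Q$ for some constant $\mu>0$.

The generator of $R$ is $\frac12\kappa^2\Delta$, with $\Delta=\sum_{i<j}X_{ij}^2$. Here $X_{ij}$ generates left multiplication by rotations of the $(i,j)$-plane, so that $X_{ij}Q=[E_{ij},Q]$ with $E_{ij}=\mathbf e_i\mathbf e_j^T-\mathbf e_j\mathbf e_i^T$. Write $\Gamma(f,g):=\sum_{i<j}X_{ij}f\,X_{ij}g$. For a unit vector $\nu$, put $q:=\nu\cdot Q\nu$. From the identity

$$\sum_{i<j}(x\cdot E_{ij}y)(x'\cdot E_{ij}y')=(x\cdot x')(y\cdot y')-(x\cdot y')(y\cdot x')$$

one obtains

$$\Delta Q=2(mI-nQ),\qquad\Gamma(q,Q\nu)=2\big(Q^2\nu+|Q\nu|^2\nu-2qQ\nu\big),\qquad\Gamma(q,q)=4\big(|Q\nu|^2-q^2\big). \tag{5·1}$$

Take $\rho=\varepsilon^{3/4}$ in §2 and fix a route. Put $a(t):=|p(t)|/\varepsilon$ and $q_t:=\nu(t)\cdot Q_t\nu(t)$. By (2·2),

$$\varepsilon^{-1/4}\le a\le C/\varepsilon,\qquad|\dot a|\le Ca,\qquad\int_0^Ta\,dt\le2L/\varepsilon+C\Lambda\varepsilon^{-1/4}.$$

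**LEMMA 4.** *Let $\mathcal G$ be the event that $aq\le\Lambda^2$ and $|\int_0^taQ^2\nu|\le\Lambda^4$ for all $t\le T$. If $a(0)q_0\le1$ and $\varepsilon$ is small, then*

$$E\Big[1_{\mathcal G}\exp\Big\{-\tfrac12\int_0^Ta^2|Q\nu|^2dt\Big\}\Big]\ge\exp\{-\kappa mL/\varepsilon-\varepsilon^{-2/3}\}.$$

*Proof.* Put $\psi:=\exp\{-aq/2\kappa\}$. By (5·1),

$$V:=\frac{(\partial_t+\frac12\kappa^2\Delta)\psi}{\psi}=\frac{a^2}2\big(|Q\nu|^2-q^2\big)-\frac{\kappa a}2(m-nq)-\frac{\dot aq+2a\,\dot\nu\cdot Q\nu}{2\kappa}.$$

Define $\hat P$ by $d\hat P/dP=(\psi_T/\psi_0)\exp\{-\int_0^TV\,dt\}$. Under $\hat P$ the generator gains the term $-\frac12\kappa a\,\Gamma(q,\cdot)$. We first show that $\hat P(\mathcal G)\to1$.

The drift of $1/\psi$ under $\hat P$ is $-V/\psi$. While $aq\le\Lambda^2$ we have $q\le\mu/2$, so $|Q\nu|^2-q^2\ge\mu q/2$. Hence

$$-V/\psi\le a\big(C-\tfrac14\mu aq\big)\exp\{aq/2\kappa\}\le Ca .$$

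By optional stopping, $aq$ reaches $\Lambda^2$ before time $T$ with probability at most $C\varepsilon^{-1}\exp\{-\Lambda^2/2\kappa\}$, which tends to $0$.

Next, (5·1) and $|Q\nu|^2\le q$ give

$$d(Q\nu)=\big\{-\kappa aQ^2\nu+O(1+aq)\big\}\,dt+dM,$$

where $M$ is a $\hat P$-martingale whose quadratic variation grows at a bounded rate. As $T\le C\Lambda$, Doob's inequality gives $\sup_{t\le T}|\int_0^taQ^2\nu|\le C\Lambda^3$ with probability tending to $1$. Thus $\hat P(\mathcal G)\to1$.

The expectation in the lemma equals

$$\hat E\Big[1_{\mathcal G}\,\frac{\psi_0}{\psi_T}\exp\int_0^T\big(V-\tfrac12a^2|Q\nu|^2\big)\,dt\Big].$$

Here $\psi_0/\psi_T\ge c$. On $\mathcal G$,

$$V-\tfrac12a^2|Q\nu|^2\ge-\tfrac12\kappa ma-\tfrac12(aq)^2-Ca\sqrt q\ge-\tfrac12\kappa ma-C\Lambda\varepsilon^{-1/2}.$$

Integration over $[0,T]$ completes the proof. ∎

Write $\Phi_b(\varepsilon):=\exp\{-2H/\varepsilon^2-b/\varepsilon\}$.

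**PROPOSITION 2.** *Let $b>\kappa mL$ and let $\varepsilon$ be small. Suppose that $1-\varepsilon^2\le e(t)^2/\varepsilon^2\le1$ on an interval of length $\varepsilon^{-2}$. From any initial values of $Y\in D$ and $R$, the process leaves $D$ during that interval with probability at least $\Phi_b(\varepsilon)$.*

*Proof.* Until $Y$ leaves $D$ or comes within $\rho$ of a critical point, $U(Y)$ has drift at most $-c\rho^2$. The mean time spent in the interval before this happens is therefore at most $C\varepsilon^{-3/2}$. So it happens in the first half of the interval with probability at least $1/2$. By the strong Markov property, we may suppose that $Y$ starts within $\rho$ of a critical point. Take the route from that point.

Wait for one unit of time. Given $R$, the process stays within $C_*\rho$ of the critical point with probability at least $1/2$, by the inequalities of Gronwall and Doob. The heat kernel of $SO(n)$ at time $1$ is bounded below, and $Q$ is singular. So at the end of the wait $a(0)q_0\le1$ with probability at least $c\varepsilon^n$.

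Now condition on $R$. The field in (2·1) satisfies $I-A=Q^2+O(\varepsilon^2)$. On $\mathcal G$ we therefore have

$$\int_0^T\nu\cdot(I-A)\nu\,dt\le C\Lambda^3\varepsilon^{1/4},\qquad\Big|\int_0^t(I-A)p\,\Big|\le C\varepsilon\Lambda^4,$$

so (2·3) holds. Also

$$\mathcal E\le\varepsilon^2\int_0^Ta^2|Q\nu|^2dt+C\varepsilon^2\le C\varepsilon\Lambda^2 .$$

By Proposition 1, the conditional probability of exit is at least

$$\exp\Big\{-\frac{2H}{\varepsilon^2}-\frac12\int_0^Ta^2|Q\nu|^2dt-C\Lambda^{3/2}\varepsilon^{-3/4}\Big\}.$$

Take expectations and use Lemma 4. ∎

For constant $e=\varepsilon$ we obtain $E\tau\le\varepsilon^{-2}/\Phi_b(\varepsilon)$ for every $b>\kappa mL$ and small $\varepsilon$. This is the upper bound in (1·4).

For (b), let $\mathrm J(b)=\infty$ and $\kappa mL<b'<b$. The interval $I_j:=\{t:j\le e(t)^{-2}<j+1\}$ contains $\lfloor|I_j|/j\rfloor$ disjoint intervals to which Proposition 2 applies with $\varepsilon=j^{-1/2}$. For large $j$,

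$$\lfloor|I_j|/j\rfloor\,\Phi_{b'}(j^{-1/2})\ge\int_{I_j}\Phi_b(e(t))\,dt-\Phi_{b'}(j^{-1/2}).$$

The sum over $j$ diverges, so $Y$ tunnels. ∎

## 6. *Proof of Theorem 2: trapping*

**PROPOSITION 3.** *Let $b<\kappa mL$. Let $\varepsilon(t)\ge e(t)$ be such that $\varepsilon(t)^{-2}$ is non-decreasing with Lipschitz constant at most $1$. If $\varepsilon(s)$ is small enough, then for $t>s$*

$$P_{s,0}(\tau\le t)\le\Phi_b(\varepsilon(s))+\int_s^t\Phi_b(\varepsilon(u))\,du .$$

*Proof.* We construct a test function of $Y$ and $R$ together. Fix a small $\eta>0$ and put $\lambda:=1-\eta$. Constants $C$ may now depend on $\eta$ and on the functions chosen below.

We begin with a smooth substitute for the distance to $0$ along gradient lines. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, with compact support in $\Omega\setminus\{0\}$. Choose it so that its integral with respect to arc length, along each line of descent from a pass to $0$, exceeds $L-\eta$. Let $\varphi_t$ be the flow of $-\nabla U$. On the basin of attraction $\mathcal O$ of $0$, define

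$$\ell(x):=\int_0^\infty(\chi|\nabla U|)(\varphi_tx)\,dt .$$

This function is smooth, vanishes near $0$, and satisfies $\nabla U\cdot\nabla\ell=\chi|\nabla U|$. The open set $\mathcal O$ contains all of $\bar\Omega$ except the passes.

A trajectory which starts in $\mathcal O$ close to a pass must follow the line of descent that enters $\Omega$, because the other line stays outside $\Omega$ at levels below $H$. So $\ell>L-\eta$ at such starting points. Choose a smooth $\Theta$ with $\Theta(0)=0$, $0\le\Theta'\le1$, and $\Theta=L-2\eta$ on $[L-\eta,\infty)$. Then $g:=\Theta(\ell)$ extends smoothly, by the constant $L-2\eta$, to a neighbourhood of each pass, and

$$\nabla U\cdot\nabla g\le\chi|\nabla U|. \tag{6·1}$$

Let $\mathcal B$ be a union of small open balls about the passes, with $g=L-2\eta$ and $\chi=0$ on $\bar{\mathcal B}$. Near a regular point of $\partial\Omega$, the set $\{U\le H\}$ coincides with $\bar\Omega$. We can therefore find an open $\mathcal N\supset\bar\Omega$, with $\bar{\mathcal N}\subset D\cap(\mathcal O\cup\mathcal B)$, such that $U>H$ on $\bar{\mathcal N}\setminus(\bar\Omega\cup\mathcal B)$. Then $U\ge H+\delta_1$ on $\partial\mathcal N\setminus\mathcal B$ for some $\delta_1>0$. By considering its last visit to $\bar\Omega$, we see that a path from $0$ cannot leave $\mathcal N$ without meeting

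$$\big(\bar{\mathcal B}\cap\{U\ge H\}\big)\cup\{U\ge H+\delta_1\}. \tag{6·2}$$

Let $h$ be a smooth function with $h(0)=0$, $h'>0$ and $|h|\le\eta$, to be specified below. Now let $\nu:=\nabla U/|\nabla U|$ and $q:=\nu\cdot Q\nu$, and on $\bar{\mathcal N}$ put

$$S:=\frac\lambda\kappa\,\chi|\nabla U|\,q,\qquad w:=\lambda\kappa m\,g-h(U)-S,\qquad f:=\exp\Big\{\frac{2U}{\varepsilon^2}+\frac w\varepsilon\Big\},$$

with $\varepsilon=\varepsilon(t)$. Let $\mathcal L$ be the generator of $(Y,R)$, let $\nabla$ act on $x$ only, and put $\Xi:=|Q\nabla U|$. Using $e\le\varepsilon$ and $A=I-Q^2$, we find for small $\varepsilon$ that

$$\frac{(\partial_t+\mathcal L)f}f\le\frac{-2\Xi^2+\frac12\kappa^2\Gamma(S,S)}{\varepsilon^2}+\frac{\nabla U\cdot\nabla w-2Q^2\nabla U\cdot\nabla w-\frac12\kappa^2\Delta S}\varepsilon+\tfrac12|\nabla w|^2+C_1 .$$

The constant $C_1$ bounds $\partial_t\log f$ and the term $\frac12e^2\operatorname{tr}(AD^2\log f)$. It can be taken to depend only on $U$ and $D$, since $w$ contributes $O(\varepsilon)$ to these.

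Both $g$ and $S$ are constant near each critical point, so $|\nabla w|\le C|\nabla U|$. Also $|\nabla S|\le C\Xi$. By (5·1) and (6·1),

$$\tfrac12\kappa^2\Gamma(S,S)\le2\lambda^2\Xi^2,$$

$$-\tfrac12\kappa^2\Delta S\le-\lambda\kappa m\chi|\nabla U|+C|\nabla U|\,\Xi,$$

$$\nabla U\cdot\nabla w\le\lambda\kappa m\chi|\nabla U|-h'(U)|\nabla U|^2+C|\nabla U|\,\Xi .$$

The two terms containing $m$ cancel; this is what fixes the constant in (1·4). Moreover,

$$-2(1-\lambda^2)\,\Xi^2/\varepsilon^2+C|\nabla U|\,\Xi/\varepsilon\le C|\nabla U|^2 .$$

Hence, for small $\varepsilon$,

$$(\partial_t+\mathcal L)f\le\Big(C_1-\frac{h'(U)|\nabla U|^2}{2\varepsilon}\Big)f. \tag{6·3}$$

Near each critical point $x_*$ we have $|\nabla U|^2\ge c_0|U-U(x_*)|$. Choose $h$ so that $h'=2C_1/(c_0\eta)$ near $0$ and near $H$. For small $\varepsilon$, the bracket in (6·3) can then be positive only at points close to some $x_*$ with $|U-U(x_*)|<\eta\varepsilon$. Put

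$$F:=\exp\Big\{\frac{2H}{\varepsilon^2}+\frac{\lambda\kappa m(L-2\eta)-3\eta}\varepsilon\Big\},$$

which is non-decreasing in $t$. At the exceptional points near $0$ we have $f\le\exp(2\eta/\varepsilon)$. At those near a pass, and on the set (6·2), we have $f\ge F$.

Until $f/F$ reaches $1$, the process therefore remains in $\mathcal N$, and

$$(\partial_t+\mathcal L)(f/F)\le C_1\exp(2\eta/\varepsilon)/F .$$

For small $\eta$ and then small $\varepsilon$, both the right side and $1/F$ are at most $\Phi_b(\varepsilon)$. Since $f=1$ at $x=0$, optional stopping completes the proof. ∎

For constant $e=\varepsilon$, Proposition 3 gives $P_{0,0}(\tau\le1/(4\Phi_b(\varepsilon)))\le1/2$ for small $\varepsilon$. This proves the lower bound in (1·4).

For (b), suppose that $\mathrm J(b)<\infty$ with $b<\kappa mL$, and define

$$\varepsilon(t)^{-2}:=\inf_{0\le u\le t}\{e(u)^{-2}+t-u\}.$$

This function is non-decreasing, has Lipschitz constant at most $1$, tends to infinity, and is at most $e(t)^{-2}$. Wherever it is smaller than $e(t)^{-2}$, its right derivative is $1$. Hence

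$$\int_0^\infty\Phi_b(\varepsilon(t))\,dt\le\mathrm J(b)+\int_0^\infty\Phi_b(u^{-1/2})\,du<\infty,$$

and Proposition 3 shows that the well traps $Y$. ∎

## 7. *Some concluding remarks*

Theorem 2(b) also gives information about deterministic schedules. In the tunnelling case, Fubini's theorem shows that, for a given starting time and point, exit is certain for almost every path of $R$. In the trapping case, the probability of exit given $R$ tends to $0$ in probability.

The constant $m$ is very sensitive to anisotropy. Reducing one eigenvalue of $\sigma_0^T\sigma_0=I$ to $1-\delta$ gives $m=\sqrt\delta$. So the length term is present for every anisotropic tumbling noise, including uniformly elliptic noise.

We have not identified the term $o(1/\varepsilon)$ in (1·4), and Theorem 2(b) leaves the borderline $b=\kappa mL$ undecided. Nor have we treated wells containing further critical points, or drifts which are not gradients.
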